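# Averaging Outside the Kronecker Product: Tight Exponents for Decoupled Variance Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo preconditions an $n\times n$ gradient $G$ with a Kronecker product of averages. DeVA (Song et al., 2026) starts instead from an average of Kronecker products, $S=\mathbb E[(GG^T)^{1/2}\otimes(G^TG)^{1/2}]$. We determine the worst-case effect of this exchange. The mean squared length of the preconditioned gradient is at most $n$ for Shampoo and at most $n^2$ for Adam, SOAP and full-matrix whitening. For $S$, its worst-case value is $n^{3-o(1)}$. The extremal gradients are built from induced matchings and a locally decodable code. We then determine the complexity of the exact DeVA update on smooth problems with bounded noise covariance. The idealized versions of the four other methods find an $\varepsilon$-stationary point in $O(n^2\varepsilon^{-4})$ steps. DeVA takes $n^{4-o(1)}\varepsilon^{-4}$ steps, and it takes $\Theta(n^3\varepsilon^{-4})$ steps under the local stability assumption behind its implementation. Both separations hold on a convex function and persist under arbitrary step-size rules.

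## 1. Introduction

Many adaptive optimizers multiply the stochastic gradient $g$ by $P^{-1/2}$, where $P$ is a substitute for the second moment $\Sigma=\mathbb E[gg^T]$. For a matrix gradient $G$, write $g=\operatorname{vec}(G)$, $L=GG^T$ and $R=G^TG$. Shampoo (Gupta et al., 2018) takes $P=\mathbb E[L]^{1/2}\otimes\mathbb E[R]^{1/2}$. Without the expectations, this step is the matrix sign used by Muon (Jordan et al., 2024).

Song et al. (2026) put the expectation outside the product. Their update is

$$
S^{-1/2}g=\underbrace{S^{-1/2}H(G)^{1/2}}_{\text{variance adaptation}}\;\operatorname{vec}(\operatorname{msign}G),\qquad H(G)=L^{1/2}\otimes R^{1/2},\quad S=\mathbb E[H(G)].\tag{1}
$$

They identify the position of the expectation as the main difference from earlier Kronecker methods. To implement (1), they assume that the eigenbases of $L$ and $R$ are locally stable.

There is good reason to expect $S$ to be the better matrix. If $G$ has rank at most $r$, then

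$$
\Sigma/r\;\preceq\;S\;\preceq\;\mathbb E[L]^{1/2}\otimes\mathbb E[R]^{1/2}.\tag{2}
$$

The first inequality is the rank inequality of Gupta et al. (2018), applied to each sample. The second is the concavity theorem of Lieb (1973) and Ando (1979). So $S$ is the tighter upper bound on $\Sigma/r$, and for rank-one gradients it equals $\Sigma$.

*Does averaging outside the Kronecker product still normalize the gradient, and does it keep the convergence guarantee of Shampoo?*

The answer to both questions is no, and we find the exact exponents of the loss (Table 1).

**Table 1.** Worst-case behavior of the step $P^{-1/2}g$ with exact expectations. The iteration complexity is $\kappa L_f\Delta\sigma^2/\varepsilon^4$, in the notation of Section 4. The bold entries have matching upper and lower bounds.

| Method | $P$ | $\mathbb E\lVert P^{-1/2}g\rVert^2$ | $\kappa$ |
|---|---|---|---|
| Full-matrix whitening | $\Sigma$ | $\le n^2$ | $O(n^2)$ |
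| Adam, SOAP | diagonal of $\Sigma$ in some basis | $\le n^2$ | $O(n^2)$ |
| Shampoo | $\mathbb E[L]^{1/2}\otimes\mathbb E[R]^{1/2}$ | $\le n$ | $O(n^2)$ |
| DeVA, locally stable | $S$ | $\boldsymbol{n^2}$ | $\boldsymbol{\Theta(n^3)}$ |
| DeVA, rank $\le r$, $r\ge2$ | $S$ | $\boldsymbol{n^2r^{1-o(1)}}$ | $\boldsymbol{n^3r^{1-o(1)}}$ |
| DeVA, unrestricted | $S$ | $\boldsymbol{n^{3-o(1)}}$ | $\boldsymbol{n^{4-o(1)}}$ |

We make three contributions.

*Step length:* The factor $r$ in (2) does not affect the length of Shampoo's step. It affects DeVA's step almost in full, and for $r\le n^{1/2-\delta}$ we also determine the leading constant (Theorem 3.3).

*Convergence:* We prove a convergence guarantee for the update (1) itself, with one sample per step and no stability assumption (Theorem 4.3).

*Separation:* We match this guarantee on a convex problem. The gap to Shampoo persists even if the step sizes are chosen with full knowledge of the problem (Theorem 4.4).

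**Organization.** Section 2 fixes notation. Section 3 studies the step length and Section 4 the complexity. Appendix A discusses related work, and Appendices B and C contain the proofs.

## 2. Preliminaries

**Notation.** Matrices are real and $n\times n$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $E_{ij}$ for the matrix units. The vectorizations of $G,X,Y$ are $g,x,y$, with the convention $(A\otimes B)\operatorname{vec}X=\operatorname{vec}(AXB^T)$. Negative powers of a positive semidefinite matrix are taken on its range. All gradient distributions have finite second moments.

**The curvature form.** An *orthogonal decomposition* is an expression $G=\sum_{i=1}^k a_ib_i^T$ in which the $a_i$ are nonzero and pairwise orthogonal, and so are the $b_i$. The nonzero singular values of $G$ are then $s_i=\|a_i\|\|b_i\|$. Writing hats for unit vectors, we have

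$$
y^TH(G)y=\sum_{i,j\le k}s_is_j\,(\hat a_i^TY\hat b_j)^2.\tag{3}
$$

Keeping the terms with $i=j$ and applying Cauchy–Schwarz gives

$$
gg^T\preceq\operatorname{rank}(G)\,H(G).\tag{4}
$$

**Step length.** For a preconditioner $P$, define

$$
\Lambda(P)=\mathbb E\|P^{-1/2}g\|^2=\operatorname{Tr}(P^{-1}\Sigma).
$$

The value $\Lambda(P)=n^2$ corresponds to a step whose entries have root mean square one.

**Local stability.** A gradient distribution is *locally stable* if there are fixed orthogonal matrices $Q_L,Q_R$ such that $Q_L^TLQ_L$ and $Q_R^TRQ_R$ are almost surely diagonal. No ordering of the diagonal entries is imposed. This is the property used by Song et al. (2026, Theorem 3.1) to reduce (1) to their coordinate-wise update.

## 3. Our Methods

### 3.1. Connection to Adam and Shampoo

Two quantities govern the convergence analysis: $\Lambda(P)$ and the largest eigenvalue of $P$. We first record elementary bounds on both.

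**Proposition 3.1.** *Suppose $\operatorname{rank}G\le r$ almost surely. In each case below, $g$ lies almost surely in the range of the preconditioner.*

1. *If $P=\Sigma$, or $P$ is the diagonal part of $\Sigma$ in an orthonormal basis, then $\|P\|_{\rm op}\le\|\Sigma\|_{\rm op}$ and $\Lambda(P)\le n^2$.*
2. *If $P=\mathbb E[L]^{1/2}\otimes\mathbb E[R]^{1/2}$, then $\|P\|_{\rm op}\le n\|\Sigma\|_{\rm op}$ and $\Lambda(P)\le n$.*
3. *We have $\|S\|_{\rm op}\le n\|\Sigma\|_{\rm op}$ and $\Lambda(S)\le rn^2$. Under local stability, $\Lambda(S)\le n^2$.*

For Shampoo, (2) would also give the bound $rn^2$, which is far above the true bound $n$. For $S$, the bound $rn^2$ turns out to be essentially correct.

### 3.2. Isolated Families

**Definition 3.2.** A *$k$-isolated family of size $J$* consists of matrices $G_1,\dots,G_J$ with orthogonal decompositions $G_t=\sum_{i\le k}a_{t,i}b_{t,i}^T$, for which there are matrices $Y_1,\dots,Y_J$ satisfying

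$$
a_{s,i}^TY_t\,b_{s,j}=\delta_{st}\delta_{ij}\qquad\text{for all }s,t\le J\text{ and }i,j\le k.
$$

In the direction $Y_t$, only the sample $G_t$ contributes curvature, and it attains equality in (4). Each $Y_t$ must solve $Jk^2$ linear equations in $n^2$ unknowns, so a naive count suggests $Jk^2\le n^2$. We construct families with $k=n^{1-o(1)}$ and $J=n^{2-o(1)}$.

Let $\Lambda_{n,r}$ be the supremum of $\Lambda(S)$ over distributions with $\operatorname{rank}G\le r$. For a sufficiently large absolute constant $C$, and with $\bar r=\max(r,3)$, put

$$
\omega(r)=\exp\!\big(C(\log\bar r)^{2/3}(\log\log\bar r)^{1/3}\big)=r^{o(1)}.
$$

**Theorem 3.3 (Length of the DeVA step).**

*(a) For all $1\le r\le n$,*
$$
rn^2/\omega(r)\le\Lambda_{n,r}\le rn^2.
$$
*In particular, $\Lambda_{n,n}=n^{3-o(1)}$.*

*(b) Fix $\delta\in(0,1/2)$. As $n\to\infty$, we have $\Lambda_{n,r}=(1-o(1))\,rn^2$ uniformly over $1\le r\le n^{1/2-\delta}$.*

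*Both lower bounds come from uniform distributions on isolated families.*

*Proof sketch.* The argument has three steps.

1. **Isolation.** The uniform distribution on a $k$-isolated family of size $J$ has $\Lambda(S)=kJ$.
2. **Composition.** We write the codewords of a linear code along the induced matchings of a bipartite graph. If each message symbol has $k$ decoders with disjoint supports, the result is a $k$-isolated family.
3. **Spheres and digits.** We obtain both the graph and the code from integer points on a sphere. A tangent hyperplane isolates each point. Splitting its normal vector into digits expresses this through a few linear equations modulo a prime that is not much larger than the coordinates.

The full proof is in Appendix B.

For an isolated family, the quadratic forms of $\Sigma$ and $kS$ agree on the $J$-dimensional span of the $y_t$. By part (b), the first inequality in (2) can therefore be an equality on a subspace of dimension $(1-o(1))n^2$. Within the range of Shampoo's matrix, the corresponding subspace has dimension at most $n/r$, by Proposition 3.1.

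**Remark 3.4.** The lower bound in (a) does not depend on the particular formula for $H$. It holds for every positive semidefinite rule $\tilde H(G)$ whose range lies in $\operatorname{col}(G)\otimes\operatorname{row}(G)$ and which satisfies $\tilde H(G)^{-1/2}g=\operatorname{vec}(\operatorname{msign}G)$. Examples are $L^\theta\otimes R^{1-\theta}$ for $0<\theta<1$. The proof is in Appendix B.3.

## 4. Analysis

We study the iteration

$$
x_{t+1}=x_t-\eta_tP_t^{-1/2}g_t,\tag{5}
$$

where $G_t$ is a fresh stochastic gradient at $X_t$ and $P_t$ is computed from its distribution. We call the choice $P_t=S$ *exact DeVA*.

**Assumption 4.1.** The gradient of $f$ is $L_f$-Lipschitz in the Frobenius norm, and $f(X_1)-\inf f\le\Delta$.

**Assumption 4.2.** At every $X$, we have $\mathbb E[G]=\nabla f(X)$ and $\operatorname{Cov}(g)\preceq\sigma^2I$.

These imply the smoothness and noise assumptions of Song et al. (2026), with all entrywise constants equal to $L_f$ and $\sigma$. Our lower bounds therefore also lie within their problem class.

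### 4.1. Convergence result for exact DeVA

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $0<\varepsilon\le\sigma$. Suppose that at every point $g\in\operatorname{range}P$ almost surely, $\|P\|_{\rm op}\le\alpha\|\Sigma\|_{\rm op}$ and $\Lambda(P)\le\bar\Lambda$. Then (5) with $\eta_t=\varepsilon^2/(2\sigma\sqrt\alpha L_f\bar\Lambda)$ satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|\le\varepsilon\qquad\text{whenever}\qquad T\ge8\alpha\bar\Lambda\,\frac{L_f\Delta\sigma^2}{\varepsilon^4}.
$$

By Proposition 3.1, we may take $\alpha\bar\Lambda=n^2$ for full-matrix whitening, Adam, SOAP and Shampoo. This is the usual guarantee of SGD with total variance $n^2\sigma^2$. For exact DeVA we obtain $rn^3$ in general and $n^3$ under local stability.

### 4.2. Lower bound for exact DeVA

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge88$, $2\le r\le n$ and*
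$$
0<\varepsilon\le\tfrac1{30}\min\{\sqrt{L_f\Delta},\;\sigma n^{-3/2}\}.
$$
*Put $\kappa=rn^3/\omega(r)$. There are a convex function, a starting point and an oracle with $\operatorname{rank}G\le r$ that satisfy Assumptions 4.1 and 4.2, and on which exact DeVA behaves as follows.*

*(a) For every constant step size $\eta\ge0$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|\ge2\varepsilon\qquad\text{whenever}\qquad T\le c_0\kappa\,\frac{L_f\Delta\sigma^2}{\varepsilon^4}.
$$

*(b) For every rule that chooses $\eta_t\ge0$ before $G_t$ is drawn,*
$$
\Pr\Big[\min_{t\le T}\|\nabla f(X_t)\|\ge8\varepsilon\Big]\ge\frac{11}{12}\qquad\text{whenever}\qquad T\le c_0\kappa\,\frac{\sigma^2}{\varepsilon^2}\log\frac{L_f\Delta}{\varepsilon^2}.
$$

*The same conclusions hold with $\kappa=n^3$ for an oracle of rank at most two that is locally stable at every point.*

Part (a) matches Theorem 4.3 up to the factor $\omega(r)$. Under local stability, or for fixed $r\ge2$, it matches up to a constant. The condition $r\ge2$ is necessary, because $S=\Sigma$ for rank-one gradients.

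Part (b) shows that tuning cannot close the gap. Take $r=n$ and $L_f\Delta=900\varepsilon^2$. Shampoo with a constant step size then needs $O(n^2\sigma^2/\varepsilon^2)$ steps. On the same problem, exact DeVA needs $n^{4-o(1)}\sigma^2/\varepsilon^2$ steps under any step-size rule. In our instance $S^{-1/2}g$ always has the same length, so normalizing its root mean square does not help either.

**Scope.** These are worst-case results for exact expectations and Frobenius-norm stationarity. The hard noise is non-Gaussian and depends on the iterate. We do not analyze momentum, damping, moving averages or the averaging of several oracle calls, so the results do not contradict the experiments of Song et al. (2026). Whether a polynomial gap occurs for Gaussian noise remains open.

# Appendix

## A. Related Work

**Kronecker preconditioners.** The matrix convergence theorem of Song et al. (2026) treats the adaptation weights as a given bounded, predictable process and uses batch size $T$. It does not cover (1), whose adaptation factor depends on the current sample. Eschenhagen et al. (2026) also decompose Shampoo into an adaptation and a matrix sign, with separately averaged factors. Li et al. (2026) prove nonconvex rates for practical Shampoo without a gradient-rank assumption, and Sun et al. (2026) analyze SOAP (Vyas et al., 2024) and its relatives. The first three rows of Table 1 are elementary counterparts of such results, included only for comparison. We know of no earlier complexity bound for the preconditioner $S$.

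**Lower bounds for specific optimizers.** Drori and Shamir (2020) give stationarity lower bounds for SGD. Vary et al. (2026) give lower bounds for SGD with a poorly chosen fixed preconditioner. The closest result is that of Zhang and Lin (2026), who show that NorMuon's row normalization costs a factor equal to the number of rows, relative to Muon, in the deterministic operator-norm setting. Their loss comes from distorting a fixed gradient. That mechanism is absent here, because (1) is exactly the matrix sign when there is no noise.

**Induced matchings and codes.** The use of lattice points on a sphere is due to Behrend (1946), and its connection to induced matchings is due to Ruzsa and Szemerédi (1978). Disjoint decoders are the combinatorial form of local decodability (Katz and Trevisan, 2000). Encoding by characters and decoding along cosets is the principle of matching vector codes (Yekhanin, 2008; Efremenko, 2009), which Dvir et al. (2011) also construct from spheres. Those codes decode along lines. We decode along the span of the digit vectors, which keeps the modulus small. Hunter et al. (2026) study the related problem of isolating points by lines over finite fields. Theorem 3.3(b) uses the graphs of Alon et al. (2012) and a standard line-parity code, of the type in Fazeli et al. (2015).

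## B. Proofs for Section 3

### B.1. Proof for Proposition 3.1

*Part 1.* A direction with zero second moment is almost surely orthogonal to $g$, which gives the range claim. In both cases $\operatorname{Tr}(P^{-1}\Sigma)=\operatorname{rank}P\le n^2$. Diagonal entries of $\Sigma$ are at most $\|\Sigma\|_{\rm op}$.

*Part 2.* Put $\bar L=\mathbb EL$ and $\bar R=\mathbb ER$. The columns and rows of $G$ lie almost surely in the ranges of $\bar L$ and $\bar R$, respectively. For a unit vector $u$,
$$
u^T\bar Lu=\sum_j\mathbb E\langle G,ue_j^T\rangle^2\le n\|\Sigma\|_{\rm op},
$$
and the same bound holds for $\bar R$. This bounds $\|P\|_{\rm op}$. By Cauchy–Schwarz,
$$
\Lambda(P)=\mathbb E\langle\bar L^{-1/2}G,\;G\bar R^{-1/2}\rangle\le\sqrt{\operatorname{rank}\bar L\cdot\operatorname{rank}\bar R}\le n.
$$

*Part 3.* The matrices $L\otimes I$ and $I\otimes R$ commute, so $H(G)\preceq\frac12(L\otimes I+I\otimes R)$. Taking expectations gives $\|S\|_{\rm op}\le n\|\Sigma\|_{\rm op}$. By (4) we have $\Sigma\preceq rS$, which gives the range claim and $\Lambda(S)\le rn^2$.

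Under local stability, $S$ is diagonal in the basis $Q_L\otimes Q_R$. With $G'=Q_L^TGQ_R$, its diagonal entry at position $(i,j)$ is
$$
\mathbb E\big[\|G'_{i,\cdot}\|\,\|G'_{\cdot,j}\|\big]\ge\mathbb E[(G'_{ij})^2].
$$
Each position therefore contributes at most one to $\Lambda(S)$. ∎

### B.2. Proof for Theorem 3.3

The upper bounds are in Proposition 3.1. The lower bounds use three lemmas.

**Lemma B.1 (Isolation).** *For a $k$-isolated family of size $J$, let $S_0=\sum_tH(G_t)$. Then $g_t^TS_0^{-1}g_t=k$ for every $t$. Hence the uniform distribution on the family has $\Lambda(S)=kJ$.*

*Proof.* By (4), $g_tg_t^T\preceq kS_0$. So $g_t\in\operatorname{range}S_0$ and $g_t^TS_0^{-1}g_t\le k$. By (3) and Definition 3.2, $y_t^TH(G_s)y_t=k\delta_{st}$ and $g_t^Ty_t=k$. Therefore
$$
k^2=(g_t^Ty_t)^2\le(g_t^TS_0^{-1}g_t)(y_t^TS_0y_t)=k\,g_t^TS_0^{-1}g_t.
$$
The last claim follows from $S=S_0/J$. ∎

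We also use *tiling*. Given a $k$-isolated family of size $J$ in dimension $N\le n$, place one copy in each block of an $\lfloor n/N\rfloor\times\lfloor n/N\rfloor$ grid of $N\times N$ blocks. Distinct blocks have disjoint rows or disjoint columns. The union is thus a $k$-isolated family of size $\lfloor n/N\rfloor^2J$.

A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. A *code of length $K$ with $k$ disjoint decoders* consists of vectors $z_u\in\mathbb R^K$, indexed by a finite set $W$, and vectors $d_{w,1},\dots,d_{w,k}\in\mathbb R^K$ for each $w\in W$. For each fixed $w$ these decoders must have disjoint supports, and they must satisfy $\langle d_{w,i},z_u\rangle=\delta_{uw}$. The *dimension* of the code is $|W|$.

**Lemma B.2 (Composition).** *Suppose a bipartite graph with $N$ vertices on each side is an edge-disjoint union of $J_1$ induced matchings of size $K$. Suppose also that there is a code of length $K$ and dimension $J_2$ with $k$ disjoint decoders. Then there is a $k$-isolated family of size $J_1J_2$ in $\mathbb R^{N\times N}$.*

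*Proof.* For a matching $\mathcal M$, list its edges as $(p_x,q_x)$ for $x=1,\dots,K$. Set
$$
Y_{\mathcal M,u}=\sum_xz_u(x)E_{p_xq_x},\qquad a_{\mathcal M,w,i}=\sum_{x\in\operatorname{supp}d_{w,i}}e_{p_x},\qquad b_{\mathcal M,w,i}=\sum_xd_{w,i}(x)e_{q_x}.
$$
The supports are nonempty and disjoint, so $G_{\mathcal M,w}=\sum_ia_{\mathcal M,w,i}b_{\mathcal M,w,i}^T$ is an orthogonal decomposition.

If $\mathcal M'\ne\mathcal M$, then $Y_{\mathcal M',u}$ vanishes on the submatrix formed by the rows and columns of $\mathcal M$, because $\mathcal M$ is induced. For the matching $\mathcal M$ itself,
$$
a_{\mathcal M,w,i}^TY_{\mathcal M,u}\,b_{\mathcal M,w,j}=\sum_{x\in\operatorname{supp}d_{w,i}}z_u(x)d_{w,j}(x)=\delta_{ij}\delta_{uw}.\qquad∎
$$

**Lemma B.3 (Spheres and digits).** *Let $2\le c\le h$ and $B\ge2h$ be integers. Put $M=B^c$, and let $p\ge B^{c+2}$ be prime. There is a set $W\subset\mathbb F_p^h$ with $|W|\ge M^{h-2}/h$, together with a $c$-dimensional subspace $F_w$ for each $w\in W$, such that for all $u,w\in W$,*
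$$
u+w\notin F_w^\perp,\qquad\text{and}\qquad u-w\in F_w^\perp\iff u=w.
$$

*Proof.* The $M^h-1$ nonzero points of $\{0,\dots,M-1\}^h$ have at most $h(M-1)^2$ different squared lengths. So at least $M^{h-2}/h$ of them have the same length. Let $W$ be this set. Its points remain distinct modulo $p$.

Expand $w\in W$ in base $B$ as $w=\sum_{l=0}^{c-1}B^lw^{(l)}$, where $w^{(l)}\in\{0,\dots,B-1\}^h$. Let $F_w$ be any $c$-dimensional subspace containing the reductions of the $w^{(l)}$.

Suppose that $u\pm w\in F_w^\perp$. Each integer $\langle u\pm w,w^{(l)}\rangle$ is then divisible by $p$. Its absolute value is less than $2hMB\le p$, so it is zero. Summing over the digits gives $\langle u\pm w,w\rangle=0$ over the integers. Since $\|u\|=\|w\|$,
$$
\|u\pm w\|^2=\pm2\langle u\pm w,w\rangle=0.
$$
With the minus sign, this gives $u=w$. The plus sign is impossible, because $u$ and $w$ are nonzero and have nonnegative entries. ∎

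**Proof of part (a).** Fix $c\ge2$. Put $h=c^2$, $B=4c^2$ and $M=B^c$, and choose a prime $p\in[B^{c+2},2B^{c+2}]$. Since $B\ge2(h+c)$, Lemma B.3 applies in dimensions $h+c$ and $h$. It gives sets $W'\subset\mathbb F_p^{h+c}$ and $W\subset\mathbb F_p^h$.

*The graph.* Each side is a copy of $\mathbb F_p^{h+c}$, of size $N_c=p^{h+c}$. The edge set is the union over $v\in W'$ of the matchings
$$
\mathcal M_v=\{(x,x+v):x\in F_v^\perp\}.
$$
Each has $p^h$ edges. They are edge-disjoint because the difference of the endpoints determines $v$. If an edge of $\mathcal M_u$ joins a row $x$ of $\mathcal M_v$ to a column $x'+v$ of $\mathcal M_v$, then $u-v=x'-x\in F_v^\perp$, so $u=v$. Thus every $\mathcal M_v$ is induced.

*The code.* For $u\in W$ and $x\in\mathbb F_p^h$, let $z_u(x)=\cos(2\pi\langle u,x\rangle/p)$. For every coset $\Omega$ of $F_w$,
$$
\sum_{x\in\Omega}z_u(x)z_w(x)=\frac12\sum_{x\in\Omega}\left[\cos\frac{2\pi\langle u-w,x\rangle}{p}+\cos\frac{2\pi\langle u+w,x\rangle}{p}\right]=\frac{p^c}{2}\,\delta_{uw}.
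$$
The last equality follows from Lemma B.3, since a character that is nontrivial on $F_w$ sums to zero over each of its cosets. The vectors $2p^{-c}z_w\mathbf 1_\Omega$ are therefore $k=p^{h-c}$ disjoint decoders for $w$.

*The parameters.* Lemma B.2 gives a $k$-isolated family in dimension $N_c$ of size
$$
J=|W||W'|\ge\frac{M^{2h+c-4}}{(h+c)^2}.
$$
We have $M\ge p/(2B^2)$ and $\log p=O(c\log c)$. Hence $\log(N_c/k)=2c\log p=O(c^2\log c)$, and
$$
\log\frac{N_c^2}{J}\le(c+4)\log p+(2h+c)\log(2B^2)+2\log(h+c)=O(c^2\log c).
$$
Moreover, $\log N_c=(c^2+c)(c+2)\log(4c^2)+O(c^2)$. So $\log N_c=\Theta(c^3\log c)$ and $\log(N_{c+1}/N_c)=O(c^2\log c)$.

If $r\ge N_2$, take the largest $c$ with $N_c\le r$. Then $re^{-O(c^2\log c)}\le k\le r$. Tiling and Lemma B.1 give
$$
\Lambda_{n,r}\ge\Big(\frac n{2N_c}\Big)^2Jk\ge rn^2e^{-O(c^2\log c)}.
$$
This proves the claim, because
$$
c^2\log c=(c^3\log c)^{2/3}(\log c)^{1/3}=O\big((\log r)^{2/3}(\log\log r)^{1/3}\big).
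$$
If $r<N_2$, use the matrix units, which form a 1-isolated family of size $n^2$, and enlarge $C$. ∎

**Proof of part (b).** We use the following result of Alon et al. (2012, Theorem 2.6 and the paragraph after it in the arXiv version). For each $\vartheta>0$ there is an integer $C_\vartheta\ge2$ with this property: for $N=C_\vartheta^d$, with $d$ even and tending to infinity, some graph on $N$ vertices with $\binom N2-o(N^2)$ edges is an edge-disjoint union of at most $N^{1+\vartheta}$ induced matchings.

Take $\vartheta=\delta/4$ and choose such an $N$ in $[n^{1-\vartheta},C_\vartheta^2n^{1-\vartheta}]$. Replace each edge $\{x,y\}$ by the two bipartite edges $(x,y)$ and $(y,x)$. This gives a bipartite graph with $(1-o(1))N^2$ edges, partitioned into at most $N^{1+\vartheta}$ induced matchings.

Choose a prime $p\in[n^{(1-\delta)/2},2n^{(1-\delta)/2}]$, so that $r=o(p)$. Fix $r-1$ directions in $\mathbb F_p^2$. The coordinates of the code are the points of $\mathbb F_p^2$ and the lines in these directions, so its length is
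$$
K=p^2+(r-1)p=(1+o(1))p^2.
$$
For a point $u$, let $z_u$ equal one at $u$ and at the chosen lines through $u$, and zero elsewhere. The decoders for $w$ are $e_w$ and, for each chosen line $\ell\ni w$, the vector $e_\ell-\sum_{x\in\ell\setminus\{w\}}e_x$. Each has inner product $\delta_{uw}$ with $z_u$. These $r$ decoders have disjoint supports, because two lines through $w$ meet only at $w$.

Cut the matchings into pieces of size $K$, which remain induced. This discards at most $KN^{1+\vartheta}=o(N^2)$ edges, since $K=O(n^{1-\delta})$ and $N^{1-\vartheta}\ge n^{1-\delta/2}$. Lemma B.2 now gives an $r$-isolated family of size
$$
(1-o(1))\frac{N^2}{K}\,p^2=(1-o(1))N^2.
$$
Since $N=o(n)$, tiling increases the size to $(1-o(1))n^2$. Lemma B.1 completes the proof. ∎

### B.3. Proof for Remark 3.4

In the families of part (a), all nonzero singular values have a common value $s$. It is $\sqrt2$ for the cosine code and $1$ for the matrix units. The matrix-sign condition then gives $\tilde H(G_t)g_t=s^2g_t$.

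By Definition 3.2, the orthogonal projection of $y_t$ onto $\operatorname{col}(G_{t'})\otimes\operatorname{row}(G_{t'})$ is $\delta_{tt'}g_t/s^2$. Hence $y_t^T\tilde H(G_{t'})y_t=k\delta_{tt'}$. The Cauchy–Schwarz argument of Lemma B.1 applies unchanged. ∎

## C. Proofs for Section 4

**Setup and notation.** We write $\mathbb E_t$ for expectation conditional on everything determined before $G_t$ is drawn, including $\eta_t$.

### C.1. Proof for Theorem 4.3

Let $u_t=\|\nabla f(X_t)\|$. At $X_t$ we have $\|\Sigma\|_{\rm op}\le\sigma^2+u_t^2\le(\sigma+u_t)^2$. The true gradient lies in the range of $P_t$. With $\varphi(u)=u^2/(\sigma+u)$, smoothness gives
$$
\mathbb E_tf(X_{t+1})\le f(X_t)-\frac{\eta}{\sqrt\alpha}\varphi(u_t)+\frac{L_f\eta^2\bar\Lambda}{2}.
$$
The function $\varphi$ is convex and strictly increasing on $[0,\infty)$. Summing over $t$ and applying Jensen's inequality,
$$
\varphi\Big(\frac1T\sum_t\mathbb Eu_t\Big)\le\frac{\sqrt\alpha\,\Delta}{\eta T}+\frac{\sqrt\alpha L_f\bar\Lambda\eta}{2}\le\frac{\varepsilon^2}{4\sigma}+\frac{\varepsilon^2}{4\sigma}\le\varphi(\varepsilon).\qquad∎
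$$

### C.2. Proof for Theorem 4.4

Let $m=\lfloor n/2\rfloor\ge44$. If $n$ is odd, the function and the oracle use only the leading $2m\times2m$ block, and the other entries never change. We work within that block.

**Step 1: The function.** Set
$$
\gamma=8\varepsilon,\qquad\rho=\gamma/L_f,\qquad D=\Delta/\gamma.
$$
The hypothesis on $\varepsilon$ gives $D\ge12\rho$. Let $f$ be the Huber function
$$
f(X)=\int_0^{\|X\|}\min(L_fv,\gamma)\,dv,
$$
and choose $\|X_1\|=D$. This function is convex and satisfies Assumption 4.1. Its gradient is a multiple of $X$ with norm at most $\gamma$, and the norm equals $\gamma$ when $\|X\|\ge\rho$.

**Step 2: A list of matrices.** Take a $k$-isolated family of size $J$ in $\mathbb R^{m\times m}$ with $k\le r$.

- In the general case, Theorem 3.3(a) with rank bound $\min(r,m)\ge r/3$ supplies one with $kJ\ge rm^2/(3\omega(r))$.
- In the locally stable case, take the matrix units, so that $kJ=m^2$.

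Split the $2m$ indices into two halves. Let $(A_j)$ list the following matrices:

(i) the members of the isolated family, placed in the upper right block and multiplied by a small common constant;

(ii) $(E_{il}+E_{li})/2$, for all $i<l$ in the same half;

(iii) $(E_{ii}\pm E_{i+1,i+2})/2$, for all $i$ and both signs, with indices taken cyclically within each half.

Put $S_0=\sum_jH(A_j)$ and $\Sigma_0=\sum_j\operatorname{vec}(A_j)\operatorname{vec}(A_j)^T$. Types (ii) and (iii) are supported on the diagonal blocks, and each type consists of orthogonal matrices in the Frobenius inner product, of squared norm $1/2$. Each therefore contributes at most $I/2$ to $\Sigma_0$. Choose the constant in (i) so that $\Sigma_0\preceq I$.

For type (i), $H(A_j)$ is supported on the positions of the upper right block. For type (ii), it is $1/4$ times the coordinate projection onto $\{i,l\}\times\{i,l\}$. For type (iii), it is $1/4$ times the coordinate projection onto $\{i,i+1\}\times\{i,i+2\}$.

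Thus $S_0$ preserves each block and acts diagonally on the positions of the two diagonal blocks. Its eigenvalues at the positions $(i,i)$ and $(i+1,i+2)$ are, respectively,
$$
\mu:=\frac{m-1}4+\frac12=\frac{m+1}4\qquad\text{and}\qquad\frac14+\frac12=\frac34.
$$

Define
$$
\lambda_j=\operatorname{vec}(A_j)^TS_0^{-1}\operatorname{vec}(A_j)>0,\qquad\Lambda=\sum_j\lambda_j,\qquad\pi_j=\lambda_j/\Lambda.
$$
By Lemma B.1 and (4), we have $kJ\le\Lambda\le n^3$. For type (iii), $\lambda_j=\frac1{4\mu}+\frac13$, so $\pi_j\ge1/(3n^3)$.

**Step 3: The oracle.** At $X$, take a measurable choice of singular value decomposition, with orthogonal factors $U$ and $V$. Then $\nabla f(X)=U\operatorname{diag}(\nu)V^T$ with $\|\nu\|\le\gamma$. Draw an index $j$ with probability $\pi_j$, then draw a sign $\zeta$, and return
$$
G=\zeta\,\sigma\pi_j^{-1/2}\,UA_jV^T.
$$
For types (i) and (ii), the sign is fair. For the two matrices of type (iii) with index $i$, its mean is $\nu_i/(\sigma\sqrt{\pi_j})$. This is a valid mean, since $\gamma\sqrt{3n^3}\le\sigma$.

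These two matrices contribute $\nu_iUE_{ii}V^T$ to $\mathbb EG$, so the oracle is unbiased. In the basis $U\otimes V$ we have $\Sigma=\sigma^2\Sigma_0\preceq\sigma^2I$ and $S=\sigma^2S_0$. So Assumption 4.2 holds, and every sample has rank at most $r$.

In the locally stable case, every $A_j$ has rank at most two and at most one nonzero entry in each row and column. So $U$ and $V$ diagonalize $L$ and $R$ for every sample, as required.

**Step 4: The preconditioned step.** Every sample satisfies $\|S^{-1/2}g\|^2=\lambda_j/\pi_j=\Lambda$. We may therefore write
$$
X_{t+1}=X_t-\eta_t\sqrt\Lambda\,Z_t,\qquad\|Z_t\|=1.
$$
We claim that
$$
\|\mathbb E_tZ_t\|\le\beta:=\frac{\gamma}{\sigma\sqrt{\mu\Lambda}},\qquad|\langle Z_t,X_t\rangle|\le\frac{\|X_t\|}4.\tag{6}
$$
The first bound holds because the true gradient lies in the eigenspace of $S$ with eigenvalue $\sigma^2\mu$.

For the second, note that $U^TX_tV$ is diagonal. The diagonal of $U^TZ_tV$ is zero for types (i) and (ii). For type (iii), its squared norm is
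$$
\frac{1/(4\mu)}{1/(4\mu)+1/3}=\frac3{m+4}\le\frac1{16}.
$$
This proves (6).

Since $\mu\ge n/8$ and $\Lambda\ge kJ$, in both cases there is an absolute constant $c_1>0$ such that
$$
\beta^{-2}\ge c_1\kappa\,\sigma^2/\varepsilon^2.\tag{7}
$$

**Step 5: Proof of (a).** Let $\ell=\eta\sqrt\Lambda$ be the length of each step, and let $p_t=\Pr[\|X_t\|<\rho]$. Suppose that $T\le D/(100\beta^2\rho)$. We show that $\frac1T\sum_{t\le T}p_t\le3/4$, in three cases.

*Case $\ell\le6\beta\rho$.* Split the increments into conditional means and martingale differences. For $t\le T$, this gives
$$
\mathbb E\|X_t-X_1\|\le\ell\beta T+\ell\sqrt T\le0.06D+0.6\sqrt{\rho D}\le D/4.
$$
If $\|X_t\|<\rho$, then $\|X_t-X_1\|\ge D/2$. Markov's inequality gives $p_t\le1/2$.

*Case $6\beta\rho<\ell\le2\rho$.* Define
$$
\psi(v)=\max\{0,\min(v,6\rho-v)\},\qquad\Psi(X)=\int_0^{\|X\|}\psi(v)\,dv.
$$
The function $\psi$ is 1-Lipschitz and satisfies $0\le\psi(v)\le\min(v,3\rho)$. So $\nabla\Psi$ is 1-Lipschitz and has norm at most $3\rho$. At every point,
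$$
\mathbb E_t\Psi(X_{t+1})-\Psi(X_t)\ge-3\rho\beta\ell-\ell^2/2\ge-\ell^2.
$$
If $\|X_t\|<\rho$, both iterates lie in the ball of radius $3\rho$, where $\Psi(X)=\|X\|^2/2$. The expected increment is then at least $\ell^2/2-\rho\beta\ell\ge\ell^2/3$.

Since $D\ge6\rho$, the function $\Psi$ is maximal at $X_1$. Summing the increments gives
$$
0\ge\ell^2\sum_{t\le T}\big(p_t/3-(1-p_t)\big),
$$
which is the claim.

*Case $\ell>2\rho$.* Two consecutive iterates cannot both have norm below $\rho$, and $\|X_1\|\ge\rho$. So at most half of the first $T$ iterates have norm below $\rho$.

In every case, the average expected gradient norm is at least $\gamma/4=2\varepsilon$. Since $D/\rho=L_f\Delta/(64\varepsilon^2)$, inequality (7) gives (a).

**Step 6: Proof of (b).** Suppose that $X_t\ne0$, and put
$$
a=\frac{\eta_t\sqrt\Lambda}{\|X_t\|},\qquad\tau=\frac a{\sqrt{1+a^2}},\qquad\xi=\frac{2a}{1+a^2}\,\frac{\langle Z_t,X_t\rangle}{\|X_t\|}.
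$$
By (6), $|\xi|\le\tau/2\le1/2$ and $\mathbb E_t\xi\le2\tau\beta$. Also,
$$
\|X_{t+1}\|^2=\|X_t\|^2(1+a^2)(1-\xi),
$$
so by induction no iterate is zero. For $|\xi|\le1/2$ we have $(1-\xi)^{-1}\le1+\xi+2\xi^2$. Hence
$$
\mathbb E_t\frac{\|X_t\|^2}{\|X_{t+1}\|^2}\le(1-\tau^2)\Big(1+2\tau\beta+\frac{\tau^2}2\Big)\le e^{2\tau\beta-\tau^2/2}\le e^{2\beta^2}.
$$
Thus $e^{-2\beta^2(t-1)}\|X_t\|^{-2}$ is a nonnegative supermartingale under every step-size rule. The maximal inequality for such supermartingales gives
$$
\Pr\Big[\min_{t\le T}\|X_t\|\le\rho\Big]\le e^{2\beta^2T}\frac{\rho^2}{D^2}\le\frac\rho D\le\frac1{12}\qquad\text{for}\qquad T\le\frac{\log(D/\rho)}{2\beta^2}.
$$
Outside this event, every gradient up to time $T$ has norm $\gamma=8\varepsilon$. Finally, $L_f\Delta/\varepsilon^2\ge900$ implies $\log(D/\rho)\ge\frac13\log(L_f\Delta/\varepsilon^2)$. Together with (7), this proves (b). ∎
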